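# MAT Learners for Tree Series without the Trees – Generic Weights Replace Structural Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that unambiguous weighted grammars can be learned in polynomial time from a minimal adequate teacher that deals only with strings, provided that the weights in the parse chart are generic. No further condition is imposed on the structure of the grammar, and almost all positive real chart weights qualify. After a small random perturbation of these weights, random examples and approximate coefficient queries suffice.

## 1 Introduction

This article is about learning a weighted tree language when the trees are hidden. A weighted grammar assigns to each derivation tree the product of the weights of its rules. It is unambiguous if no two trees have the same yield, and it then defines a series $\psi$ on strings in which every nonzero coefficient is the weight of a single tree. We ask whether a grammar for $\psi$ can be inferred efficiently from strings and their coefficients.

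Our source of information is Angluin's *minimal adequate teacher* (MAT) [3], which answers coefficient queries and equivalence queries. If these queries concern trees, then the problem is well understood. Sakakibara [19] learns context-free grammars from such *structural data*. Drewes, Högberg, and Maletti [9] give a uniform treatment of learners for deterministic weighted tree automata over semifields, and Fisman, Nitay, and Ziv-Ukelson [10] use structured queries to learn probabilistic grammars. In each case the teacher must know the bracketing, which is much of what one hopes to discover.

Without structural data, learning arbitrary context-free grammars from a MAT is hard under cryptographic assumptions [4]. Positive results strengthen the teacher or restrict the grammar. Angluin [2] allows queries about individual nonterminals. Distributional learners require nonterminals to be congruence classes [6], or to be characterized by boundedly many strings or contexts [23]. The estimator of Clark and Fijalkow [7] requires, among other things, a terminal symbol that identifies each nonterminal. Identifiability and moment methods for restricted parsing models are studied in [13], and random grammars of uniform depth in [18]. We are not aware of a polynomial learner from strings that accommodates every unambiguous structure.

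Our starting point is a remark in [9, Section 5]: in the weighted case, two contexts can be enough to distinguish arbitrarily many states. This suggests that weights are a resource for the learner. We prove that they can take over the role of the brackets.

To this end, we fix a string length $m$ and consider the *chart* of a grammar, in which every rule is tied to the positions it covers. Each chart rule has its own weight, as is customary in discriminative parsing [22]. Given two strings $x,y$ of the support, the learner exchanges their letters on some set of positions, obtaining $x',y'$, and tests whether
$$\psi(x')\cdot\psi(y')=\psi(x)\cdot\psi(y).$$
This is the test of [9, Lemma 2], applied to substrings that need not be constituents. We call the weights *generic* if the test succeeds only when the two new trees together use the same chart rules as the two old ones. For every unambiguous chart, all positive real weights outside a null set are generic.

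Our main result (Theorem 18) says that, for generic weights over any commutative semifield, a set $W$ of positive examples and polynomially many coefficient queries yield a grammar for exactly that part of $\psi$ which is generated by the rules used in $W$. A polynomial MAT learner follows, and none of its hypotheses overgeneralizes. The result covers charts of context-free grammars and of binary multiple context-free grammars of fixed fan-out. Two limitations should be kept in mind. A grammar that repeats the same weight at all positions need not be generic, and the learned grammar, although exact, may be ambiguous.

The difficulty is that a successful exchange does not certify a constituent. Indeed, the series does not determine the trees. We therefore never reconstruct them. We show instead that the elementary modifications of a string occupy connected parts of its hidden tree, and that queries reveal which of these parts intersect. The Helly property of trees then gives exact tests for the presence of sufficiently many hidden rules. These tests replace the nonterminal queries of [2].

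The paper is organized as follows. Section 2 collects the definitions. Section 3 derives the tests for hidden rules, and Section 4 constructs a small set of strings on which hypotheses can be verified. Section 5 presents the learner and proves the main result. Finally, Section 6 gives a smoothed analysis in the sense of [14, 21], in which the teacher is only approximate and equivalence queries are replaced by random examples.

## 2 Preliminaries

We write $[m]$ for $\{1,\dots,m\}$. Throughout, $\mathbb S$ is a fixed commutative semifield, i.e., a commutative semiring with $0\ne1$ whose nonzero elements have multiplicative inverses. Its operations and equality tests are counted as single steps.

If no sum $1+\dots+1$ vanishes in $\mathbb S$, then let $\mathbb P=\mathbb Q_{\ge0}$. Otherwise, the least number of summands for which this happens is a prime, and we let $\mathbb P$ be the corresponding prime field. In both cases there is a canonical semiring homomorphism $\mathbb P\to\mathbb S$, by means of which we use elements of $\mathbb P$ as weights. Systems of linear equations can be solved over $\mathbb P$ in polynomial time, by linear programming [15] or by Gaussian elimination.

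We shall use the *Helly property* of trees: finitely many connected sets of nodes that intersect pairwise have a node in common (see [11] and [12, Chapter 4]).

### Strings, Scopes, and Chart Grammars

Let $\Sigma$ be an alphabet and $m\ge1$. A *string* is a mapping $x\colon[m]\to\Sigma$. For $I\subseteq[m]$, its restriction to $I$ is $x|_I$. The string $x[I\leftarrow y]$ agrees with $y$ on $I$ and with $x$ elsewhere.

We fix a family $\mathcal I$ of nonempty subsets of $[m]$, called *scopes*, that contains $[m]$ and all singletons. The principal example is the family of intervals.

A *chart grammar* $G$ consists of a finite set of *states* $q$, each with a scope $\mathrm{sc}(q)\in\mathcal I$, a start state $q_0$ with scope $[m]$, and a finite set $R$ of *rules* with weights in $\mathbb S\setminus\{0\}$. A rule with *head* $q$ has one of the forms

- $q\to a$, where $a\in\Sigma$ and $\mathrm{sc}(q)$ is a singleton, or
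- $q\to q_1q_2$, where $\mathrm{sc}(q)$ is the disjoint union of $\mathrm{sc}(q_1)$ and $\mathrm{sc}(q_2)$.

A *derivation from* $q$ is a tree whose nodes are rules, formed in the usual way. Its *yield* is the mapping $\mathrm{sc}(q)\to\Sigma$ given by its leaves. A *parse* is a derivation from $q_0$, and its weight is the product of the weights of its rules. The series *computed* by $G$ maps $x$ to the sum of the weights of the parses with yield $x$. The series computed by a state is defined analogously. We call $G$ *unambiguous* if distinct parses have distinct yields.

An unambiguous context-free grammar in Chomsky normal form gives rise to an unambiguous chart grammar whose states are pairs of a nonterminal and an interval. The same holds for a weighted automaton on binary trees whose accepting runs have distinct yields. For binary multiple context-free grammars [20] of fan-out $f$ in the corresponding normal form, the scopes are the $O(m^{2f})$ unions of at most $f$ intervals. In the terminology of [8], unambiguous chart grammars are weighted circuits that are smooth, decomposable, and deterministic.

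In a derivation, one state lies strictly below another if and only if its scope is a proper subset of the scope of the other. No state occurs twice. We can thus identify a derivation with its set of rules, and with the characteristic vector of that set in $\mathbb Z^R$. Every parse has $2m-1$ rules.

**Lemma 1 (cf. [17]).** *A vector $z\in\mathbb N^R$ is a parse if and only if it satisfies the following* flow equations*: the entries of the rules with head $q_0$ sum to $1$, and for each $q\neq q_0$, the entries of the rules with head $q$ have the same sum as those of the rules with $q$ on the right-hand side.*

*Proof.* Parses satisfy the equations. Conversely, the equations allow us to choose, from the top down, a parse $T$ consisting of rules with positive entries. Then $z-T$ is nonnegative and satisfies the homogeneous equations. If it were nonzero, then the equation of a head of maximal scope in its support would be violated. □

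For $i\in[m]$ and $a\in\Sigma$, let $\ell_{i,a}\colon\mathbb Z^R\to\mathbb Z$ sum the entries of the rules $q\to a$ with $\mathrm{sc}(q)=\{i\}$. On a parse, this linear function is $1$ if the yield has $a$ at position $i$, and $0$ otherwise.

### Generic Weights

Let $G$ be unambiguous, let $\psi$ be its series, and let $L=\{x\mid\psi(x)\ne0\}$. The parse of $x\in L$ is denoted by $T(x)$, and $L_r=\{x\in L\mid r\in T(x)\}$ for $r\in R$.

**Definition 2 (cf. [9, Lemma 2]).** *For $x,y\in L$ and $I\subseteq[m]$, the strings $x[I\leftarrow y]$ and $y[I\leftarrow x]$ are the* crossovers *of $x$ and $y$ at $I$. We write $x\bowtie_I y$ if*
$$\psi(x[I\leftarrow y])\cdot\psi(y[I\leftarrow x])=\psi(x)\cdot\psi(y),$$
*in which case both crossovers are in $L$. The unambiguous grammar $G$ is* generic *if $x\bowtie_Iy$ always implies*
$$T(x[I\leftarrow y])+T(y[I\leftarrow x])=T(x)+T(y).\tag{1}$$

The converse implication holds for all weights. In particular, if a state $q$ occurs in both $T(x)$ and $T(y)$, then exchanging the subderivations at $q$ shows that $x\bowtie_{\mathrm{sc}(q)}y$.

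Multiplicatively independent weights, such as distinct primes in $\mathbb Q$, are generic. Over $\mathbb R_{\ge0}$, the logarithms of the non-generic weights lie in finitely many hyperplanes.

### The Minimal Adequate Teacher

The learner knows $m$ and $\mathcal I$. It does not know which scopes are used in any parse. It may ask two kinds of queries:

**Coefficient:** For a string $x$, the teacher returns $\psi(x)$.

**Equivalence:** For a chart grammar $H$, the teacher either confirms that $H$ computes $\psi$ or returns an arbitrary string on which they differ.

Each test $x\bowtie_Iy$ costs four coefficient queries. Strings of different lengths can be treated separately.

## 3 Observing Rules through Coefficients

Let $G$ be generic, and let $W\subseteq L$ be nonempty. We denote by $G_W$ the grammar consisting of the rules that occur in the parses of $W$, and by $L_W$ its support. The latter may be exponentially larger than $W$. Our aim is to find a grammar equivalent to $G_W$. Samples that exercise all transitions are used in a similar way for string automata in [1] and, with visible trees, in [5].

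If $x,y\in L_W$ and $x\bowtie_Iy$, then both crossovers are in $L_W$ by (1). Hence $G$ and $G_W$ define the same relations $\bowtie_I$ on $L_W$, and $G_W$ is generic. Our procedures will use the teacher only to evaluate $\bowtie_I$ and $\psi$ on strings known to be in the support. On input $W$, they therefore behave identically for the targets $G$ and $G_W$. *Until Theorem 18, we may thus assume that $G=G_W$*, i.e., that every rule occurs in the parse of some member of $W$.

Let us first describe how two parses differ. For $x,y\in L$, call a state *common* if it occurs in both $T(x)$ and $T(y)$. Cutting $T(x)$ at the common states divides it into connected pieces $P_q$, one for each common state $q$, where $q$ is the head of the top rule of $P_q$. In the same way, $T(y)$ is divided into pieces $P'_q$.

The states at the lower boundary of $P_q$ are the common states whose scopes are maximal among those properly contained in $\mathrm{sc}(q)$. They are therefore the same for $P'_q$. Consequently, the leaves of the parses that lie in $P_q$ and in $P'_q$ generate the same positions, and $P_q$ can be replaced by $P'_q$ in any parse containing it.

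If the top rules of $P_q$ and $P'_q$ coincide, then their right-hand side states are common, and both pieces consist of this one rule. Otherwise, no rule of $P_q$ occurs in $T(y)$, because all rules below its top have heads that are not common.

**Definition 3.** *If $P_q\ne P'_q$, then let $D_q$ be the set of positions generated by $P_q$ at which $x$ and $y$ differ. The string $z=x[D_q\leftarrow y]$ is a* switch from $x$ towards $y$*. Its parse is $T(x)-P_q+P'_q$, and its* footprint *is $P_q=T(x)\setminus T(z)$.*

By unambiguity, the sets $D_q$ are nonempty. They partition the set of positions at which $x$ and $y$ differ, and the footprints partition $T(x)\setminus T(y)$. The learner cannot see footprints, but it can compare them.

**Lemma 4.** *The switches from $x$ towards $y$ can be computed with $|\mathcal I|$ tests. Given two switches from $x$, possibly towards different strings, one test suffices to decide whether their footprints intersect.*

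*Proof.* We claim that two positions at which $x$ and $y$ differ belong to the same set $D_q$ if and only if no $I\in\mathcal I$ with $x\bowtie_Iy$ contains exactly one of them.

Suppose that $x\bowtie_Iy$, and let $x'=x[I\leftarrow y]$. By (1), we have $T(x')\subseteq T(x)\cup T(y)$, and every common state $q$ occurs in $T(x')$. Thus $T(x')$ contains the top rule of $P_q$ or that of $P'_q$. A state that is not common is the head of at most one rule in $T(x)\cup T(y)$, so $T(x')$ contains the whole respective piece. Hence $x'$ agrees on $D_q$ with $x$ or with $y$, which means that $I$ does not split $D_q$.

Now consider $D_q$ and $D_{q'}$ for $q\ne q'$. Without loss of generality, $q'$ is not below $q$. Then $\mathrm{sc}(q)$ contains $D_q$ and is disjoint from $D_{q'}$. Since $x\bowtie_{\mathrm{sc}(q)}y$, the claim follows.

For the second statement, let $z_1,z_2$ be switches that differ from $x$ on $D_1,D_2$. We show that their footprints are disjoint if and only if $D_1\cap D_2=\emptyset$ and $z_1\bowtie_{D_2}z_2$. If $D_1\cap D_2=\emptyset$, then the crossovers in this test are $z=z_1[D_2\leftarrow z_2]$ and $x$, and (1) reads
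$$T(z)+T(x)=T(z_1)+T(z_2).$$
Disjoint footprints generate disjoint sets of positions and can be replaced simultaneously, which gives this equation. Conversely, a rule in both footprints would contribute to its left-hand side but not to its right-hand side. □

For $w\in W$, let $\Gamma_w$ be the graph whose vertices are the switches from $w$ towards members of $W$, two of them being adjacent if their footprints intersect. Let $K$ be a nonempty maximal clique of $\Gamma_w$. By the Helly property, the intersection of its footprints is a nonempty connected set of rules, the *core* of $K$. By maximality, every vertex of $\Gamma_w$ whose footprint meets the core belongs to $K$.

Thus $K$ is determined by any one rule of its core, and there are at most $2m-1$ maximal cliques. The same bound holds for all induced subgraphs. We can therefore list these cliques in polynomial time by inserting one vertex $z$ at a time: a maximal clique of the enlarged graph is either an old one or consists of $z$ and its neighbours in an old one.

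**Definition 5.** *For a nonempty maximal clique $K$ of a graph $\Gamma_w$, let $L_K$ be the set of all $x\in L$ such that $T(x)$ contains the core of $K$. The sets $L_K$ and the set $L$ are called* observable*.*

Call a state *private* if it occurs on the right-hand side of exactly one rule, and *simple* if it is the head of exactly one rule.

**Lemma 6.** *Let $K$ be a nonempty maximal clique of $\Gamma_w$. Then $L_K=L_r$ for every rule $r$ in its core. Given $x\in L$, the learner can decide in polynomial time whether $x\in L_K$.*

*Proof.* Let $r$ and $r'$ be adjacent rules of the core, joined by the state $q$. Consider any $y\in W$ whose parse contains $q$. As $q$ is common to $w$ and $y$, no switch towards $y$ has both $r$ and $r'$ in its footprint. But a switch having one of them in its footprint belongs to $K$, and so has both. It follows that $r,r'\in T(y)$.

Since every rule occurs in the parse of some member of $W$, the state $q$ is private and simple. Hence $L_r=L_{r'}$. The core is connected, so the first statement follows.

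We have $x\notin L_K$ if and only if the footprint of some switch from $w$ towards $x$ meets the core. By the Helly property, a footprint meets the core if and only if it meets all footprints of $K$. This is decidable by Lemma 4. □

In particular, the indicator $\chi_F(x)$ of an observable set $F$ is a linear function of $T(x)$ with integer coefficients. For $F=L_r$ it is the entry of $r$, and for $F=L$ it is the sum of the entries of the rules with head $q_0$. Together with (1), this yields
$$x,y\in F\text{ and }x\bowtie_Iy\quad\Longrightarrow\quad x[I\leftarrow y]\in F.\tag{2}$$

Not every set $L_r$ is observable. We now show that sufficiently many of them are.

A state $q$ is a *successor* of a rule $r$ if $q$ is not simple and there are rules $r=r_0,\dots,r_{h-1}$ and private states $s_1,\dots,s_h=q$, with $h\ge1$, such that

- $s_j$ occurs on the right-hand side of $r_{j-1}$ for $1\le j\le h$, and
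- $r_j$ is the only rule with head $s_j$ for $1\le j<h$.

Every parse containing $r$ or $q$ contains this whole chain. For each rule that has successors, fix one and call it $\mathrm{next}(r)$.

A *route* from a non-simple state $q$ is a sequence of rules $e_1,\dots,e_k$ such that $e_1$ has head $q$, each $e_{j+1}$ has head $\mathrm{next}(e_j)$, and $e_k$ has no successor. Let $\mathrm{End}(q)$ be the set of last rules of such routes. Every derivation from $q$ contains exactly one route from $q$. Conversely, a parse containing the last rule of a route contains the whole route and its connecting chains. Thus:

**(E1)** Every parse containing $q$ contains exactly one rule of $\mathrm{End}(q)$.

**(E2)** If $e\in\mathrm{End}(q)$, then all parses containing $e$ contain $q$, and they have the same path from $q$ down to $e$.

Routes occur only in the analysis. The learner does not compute them.

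**Lemma 7.** *If $q$ is not simple and $e\in\mathrm{End}(q)$, then $L_e$ is observable.*

*Proof.* Choose $w\in W\cap L_e$. The vertices of $\Gamma_w$ whose footprints contain $e$ form a clique, which we extend to a maximal clique $K$.

The head of $e$ is not simple, so some member of $W$ uses another rule with this head. Hence $K$ contains a switch whose footprint has $e$ as its top rule. Any rule $r$ in the core of $K$ is therefore equal to $e$ or lies below it. Let $e=r_0,\dots,r_h=r$ be the path in $T(w)$, and let $s_j$ be the head of $r_j$. We show by induction that $s_1,\dots,s_h$ are private and simple.

Assume this for all indices smaller than $j$. Then every parse containing $e$ contains $r_{j-1}$. If $s_j$ were not private, then it would occur under a rule other than $r_{j-1}$ in the parse of some $y\in W$, and hence $e\notin T(y)$. The switch towards $y$ whose footprint contains $e$ would belong to $K$. But this footprint cannot extend past the common state $s_j$, contradicting that $r$ is in the core. So $s_j$ is private. It is also simple, because otherwise it would be a successor of $e$.

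Consequently, $L_e=L_r=L_K$. □

**Corollary 8.** *For all $x\in L$ and $r\in T(x)$, there is an observable set $F$ with $x\in F\subseteq L_r$.*

*Proof.* Walk upwards from $r$ in $T(x)$ to the first rule $r'$, possibly $r$ itself, whose head $q$ is not simple. If there is none, then $L_r=L$. Otherwise $L_{r'}\subseteq L_r$. The route from $q$ in $T(x)$ starts with $r'$, so its last rule $e$ satisfies $x\in L_e\subseteq L_{r'}$. □

## 4 A Test Set

The learner will have to verify identities on observable sets, which can be exponentially large. In this section we reduce this task to polynomially many strings.

For $V\subseteq L$, let
$$X(V)=\{x[I\leftarrow y]\mid x,y\in V,\ I\in\mathcal I,\ x\bowtie_Iy\}.$$
Note that $V\subseteq X(V)\subseteq L$.

---

**Algorithm 1** Compute a test set

**Pre-condition:** the observable sets have been listed

**Post-condition:** the returned set $U$ satisfies Lemma 10

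1. $V\leftarrow W$
2. **while** there are observable $E,F$ and $z\in X(V)\cap E\cap F$ with $V\cap E\cap F=\emptyset$ **do** add $z$ to $V$
3. **return** $U=X(V)$

---

At most $2m|W|$ observable sets are listed, and each pair of them causes at most one iteration. Hence Algorithm 1 runs in polynomial time. From now on, $V$ denotes its final value. For each observable $F$, we let $U_F=U\cap F$ and fix a *base string* $b_F\in W\cap F$.

**Lemma 9.** *Any two rules that occur together in some parse occur together in the parse of a member of $V$.*

*Proof.* It suffices to find such a string $z$ in $X(V)$. Indeed, if $z\in L_r\cap L_{r'}$, then Corollary 8 gives observable $E,F$ with $z\in E\cap F\subseteq L_r\cap L_{r'}$. Since the loop has terminated, $V$ meets $E\cap F$.

We use induction on the distance between $r$ and $r'$ in a parse containing both. If $r=r'$, then a member of $W$ will do. Otherwise, we may assume that $r$ is not below $r'$. Then $r'$ has a parent, which is closer to $r$. By induction, the parse of some $x\in V$ contains $r$ and this parent.

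Choose $y\in W\cap L_{r'}$. The head $q$ of $r'$ occurs in both $T(x)$ and $T(y)$. The scope of the head of $r$ is not contained in $\mathrm{sc}(q)$, so $r$ lies outside the subderivation at $q$ in $T(x)$. Thus the parse of $x[\mathrm{sc}(q)\leftarrow y]\in X(V)$ contains both rules. □

**Lemma 10.** *For every observable $F$ and every $x\in F$, there are integers $\mu_u$ with*
$$T(x)=\sum_{u\in U_F}\mu_uT(u)\qquad\text{and}\qquad\sum_{u\in U_F}\mu_u=1.\tag{3}$$

*Proof.* Let $M$ be the subgroup of $\mathbb Z^R$ generated by the vectors $T(u)$ with $u\in U_F$. Write $T_q(v)$ for the subderivation of $T(v)$ at $q$. If the parses of $v,v'\in V\cap F$ both contain $q$, then (2) gives
$$T_q(v')-T_q(v)=T(v[\mathrm{sc}(q)\leftarrow v'])-T(v)\in M.$$

We claim that $T_q(x)-T_q(v)\in M$ whenever $v\in V\cap F$ and $q$ occurs in both $T(x)$ and $T(v)$. The proof is by induction on $|\mathrm{sc}(q)|$. By the preceding equation, it is enough to treat one such $v$.

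Let $r$ be the rule at $q$ in $T(x)$. By Lemmas 6 and 9, there is $v\in V\cap F$ with $r\in T(v)$. If $r$ is a leaf, then the difference is zero. Otherwise it is the sum of the differences at the two right-hand side states of $r$, which lie in $M$ by induction.

Taking $q=q_0$ yields $T(x)\in M$. The second equation in (3) follows by summing the entries of the rules with head $q_0$. □

As a first application, we decide whether a set of positions can be varied independently of the others.

**Definition 11.** *A set $I\subseteq[m]$ is a* factor *of an observable set $F$ if $x\bowtie_Iy$ for all $x,y\in F$.*

**Lemma 12.** *Let $F$ be observable and $b=b_F$. Then $I$ is a factor of $F$ if and only if*
$$b\bowtie_Iu\qquad\text{and}\qquad b[I\leftarrow u]\bowtie_Iv[I\leftarrow b]\qquad\text{for all }u,v\in U_F.$$
*In this case, if $c,x\in F$ and the $\mu_u$ satisfy (3), then*
$$T(c[I\leftarrow x])=\sum_{u\in U_F}\mu_uT(c[I\leftarrow u]).\tag{4}$$

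*Proof.* The conditions are necessary by (2). Assume that they hold, and for $u\in U_F$ put
$$\alpha(u)=T(b[I\leftarrow u])-T(b),\qquad\beta(u)=T(u[I\leftarrow b])-T(b).$$
Applying (1) to the two conditions, we obtain
$$T(u)=T(b)+\alpha(u)+\beta(u),\qquad T(v[I\leftarrow u])=T(b)+\alpha(u)+\beta(v).$$

A nonzero entry of $\alpha(u)$ or $\beta(v)$ equals $-1$ if the rule is in $T(b)$, and $1$ otherwise. Since $T(v[I\leftarrow u])$ is a $0/1$-vector, the supports of $\alpha(u)$ and $\beta(v)$ are disjoint for all $u,v$. Let $A$ be the union of the supports of all $\alpha(u)$. Then $\alpha(u)$ and $\beta(u)$ are the projections of $T(u)-T(b)$ onto the coordinates in $A$ and in $R\setminus A$, respectively.

Use these projections to define $\alpha(x)$ and $\beta(x)$ for every $x\in F$. By (3),
$$\alpha(x)=\sum_u\mu_u\alpha(u),\qquad\beta(x)=\sum_u\mu_u\beta(u).$$

For $c,x\in F$, consider $z=T(b)+\alpha(x)+\beta(c)$. This vector agrees with $T(x)$ on $A$ and with $T(c)$ elsewhere, so it is nonnegative. It satisfies the flow equations, because $\alpha(x)$ and $\beta(c)$ are linear combinations of differences of parses. By Lemma 1, it is a parse.

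For $i\in I$, the functions $\ell_{i,a}$ vanish on all $\beta(u)$, and hence $\ell_{i,a}(z)=\ell_{i,a}(T(x))$. For $i\notin I$, they vanish on all $\alpha(u)$, and hence $\ell_{i,a}(z)=\ell_{i,a}(T(c))$. Therefore
$$T(c[I\leftarrow x])=T(b)+\alpha(x)+\beta(c),$$
which gives (4). Adding the same equation with $c$ and $x$ interchanged gives (1) for these two strings, and so $c\bowtie_Ix$. □

## 5 The Learner

The states of the hypothesis will be pairs $\langle F,I\rangle$, where $I\in\mathcal I$ is a factor of the observable set $F$. For any factor $I$ of $F$, define $g_{F,I}\colon\Sigma^I\to\mathbb S$ by
$$g_{F,I}(x|_I)=\frac{\psi(b_F[I\leftarrow x])}{\psi(b_F)}\qquad\text{for }x\in F,$$
and let it be $0$ on all other arguments. This is the series that $\langle F,I\rangle$ is meant to compute.

For $c,x\in F$, the strings $c[I\leftarrow x]$ and $b_F$ are in $F$. The relation $c[I\leftarrow x]\bowtie_Ib_F$ says that
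$$\psi(c[I\leftarrow x])=\psi(c[I\leftarrow b_F])\cdot g_{F,I}(x|_I).\tag{5}$$

The next two lemmas provide the products and the summands from which the hypothesis is assembled.

**Lemma 13.** *If $I_1,I_2$ are disjoint factors of an observable set $E$, then $I=I_1\cup I_2$ is a factor of $E$, and $g_{E,I}(y)=g_{E,I_1}(y|_{I_1})\cdot g_{E,I_2}(y|_{I_2})$ for all $y\in\Sigma^I$.*

*Proof.* Exchanging first $I_1$ and then $I_2$ keeps both strings in $E$ and preserves the product of their coefficients. So $I$ is a factor.

If one of the two values on the right-hand side is zero, then so is the left-hand side. Otherwise, choose $x_1,x_2\in E$ that agree with $y$ on $I_1,I_2$, respectively, and let $c=b_E[I_1\leftarrow x_1]$. Then $c[I_2\leftarrow x_2]\in E$. By (5), its coefficient is
$$\psi(c)\cdot g_{E,I_2}(y|_{I_2})=\psi(b_E)\cdot g_{E,I_1}(y|_{I_1})\cdot g_{E,I_2}(y|_{I_2}).\qquad\square$$

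**Definition 14.** *Let $I$ be a factor of both $E$ and $F$. Then $E$* fits into $F$ at $I$ *if $b_F\bowtie_Iu$ and $b_F[I\leftarrow u]\in E\cap F$ for all $u\in U_E$. In this case, let $\gamma_{E,F,I}=\psi(b_F[I\leftarrow b_E])/\psi(b_F)$.*

**Lemma 15.** *If $E$ fits into $F$ at $I$, then $g_{E,I}$ vanishes wherever $g_{F,I}$ does, and for all $x\in F$,*
$$\gamma_{E,F,I}\cdot g_{E,I}(x|_I)=\chi_E(b_F[I\leftarrow x])\cdot g_{F,I}(x|_I).$$

*Proof.* Let $c=b_F[I\leftarrow b_E]$, which is in $E$. For every $y\in E$, the string $b_F[I\leftarrow y]=c[I\leftarrow y]$ is in $E$, because $I$ is a factor of $E$. It is also in $F$: applying the linear function $\chi_F$ to (4) for the set $E$ gives the value $\sum_u\mu_u=1$.

This proves the first statement. It also shows that $g_{E,I}(x|_I)\ne0$ if and only if $b_F[I\leftarrow x]\in E$. In that case, (5) for $E$ yields $\psi(b_F[I\leftarrow x])=\psi(c)\cdot g_{E,I}(x|_I)$, and we divide by $\psi(b_F)$. □

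Different sets that fit into $F$ may overlap, and the learner does not know which of them stem from the target's own decomposition. To count every string exactly once, it takes a family $\mathcal E$ of such sets and solves the following system for unknowns $\lambda_E\in\mathbb P$:
$$\sum_{E\in\mathcal E}\lambda_E\cdot\chi_E(b_F[I\leftarrow u])=1\qquad\text{for all }u\in U_F.\tag{6}$$

The complete construction is shown in Algorithm 2. We say that $E$ *splits at* $I$ if states $\langle E,I_1\rangle$ and $\langle E,I_2\rangle$ have already been created such that $I$ is the disjoint union of $I_1$ and $I_2$. One such pair is chosen for each $E$. All choices in the algorithms are made according to fixed orders.

---

**Algorithm 2** Construct a grammar from positive examples

**Pre-conditions:** $G$ is generic and $\emptyset\ne W\subseteq L$

**Post-condition:** the returned grammar is equivalent to $G_W$

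1. List the observable sets and compute $U$. Among sets that agree on $U$, keep only one.
2. **for all** $I\in\mathcal I$, in order of increasing size, and all observable $F$ having $I$ as a factor **do**
   - **if** $I=\{i\}$, **then** create $\langle F,I\rangle$. Give it a rule $\langle F,I\rangle\to a$ of weight $g_{F,I}(a)$ for each $a\in\{u(i)\mid u\in U_F\}$.
   - **else** let $\mathcal E$ consist of the observable sets that split at $I$ and fit into $F$ at $I$. If (6) has a solution, then choose one and create $\langle F,I\rangle$. Give it a rule $\langle F,I\rangle\to\langle E,I_1\rangle\langle E,I_2\rangle$ of weight $\lambda_E\cdot\gamma_{E,F,I}$ for each $E\in\mathcal E$ with $\lambda_E\neq0$.
3. Multiply the weights of the rules of $\langle L,[m]\rangle$ by $\psi(b_L)$.
4. **return** the grammar with start state $\langle L,[m]\rangle$

---

Line 1 removes only duplicates, since Lemma 10 for $F=L$ shows that observable sets agreeing on $U$ are equal. We first prove that every state created is correct, whether or not it corresponds to anything in the target.

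**Lemma 16.** *Every state $\langle F,I\rangle$ created in line 2 computes $g_{F,I}$.*

*Proof.* We use induction on $|I|$. Let $I=\{i\}$. Applying $\ell_{i,a}$ to (3) shows that every letter occurring at position $i$ in $F$ occurs there in $U_F$. Hence no rule is missing.

Let $|I|>1$ and $x\in F$. By (4) and the linearity of $\chi_E$,
$$\sum_{E\in\mathcal E}\lambda_E\,\chi_E(b_F[I\leftarrow x])=\sum_{u\in U_F}\mu_u\sum_{E\in\mathcal E}\lambda_E\,\chi_E(b_F[I\leftarrow u])=1.$$
This calculation takes place in $\mathbb Q$ or in the prime field. Its two ends belong to $\mathbb P$, so they are also equal in $\mathbb S$. Lemma 15 now gives
$$g_{F,I}=\sum_{E\in\mathcal E}\lambda_E\cdot\gamma_{E,F,I}\cdot g_{E,I}.$$
By Lemma 13 and the induction hypothesis, this is the series computed by $\langle F,I\rangle$. □

It remains to be shown that the construction reaches the start state. This is where the hidden parses are used.

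**Lemma 17.** *Algorithm 2 creates $\langle L,[m]\rangle$.*

*Proof.* Let $\top$ be a new symbol, and put $L_\top=L$. Consider a state $q$ and an element $e\in R\cup\{\top\}$ such that $L_e$ is observable. Call $(e,q)$ *admissible* if $q$ occurs in the parses of all strings in $L_e$ and one of the following holds in these parses:

(a) $e$ does not belong to the subderivation at $q$;

(b) $e$ belongs to the subderivation at $q$, and the path from $q$ down to $e$ is always the same.

Whether a rule $e$ belongs to that subderivation depends only on scopes, and $\top$ never does. We prove by induction on the size of $I=\mathrm{sc}(q)$ that $\langle F,I\rangle$, where $F=L_e$, is created for every admissible pair. Since $(\top,q_0)$ is admissible, this proves the lemma.

As $q$ occurs in all parses of $F$, the set $I$ is a factor of $F$. This settles the case $|I|=1$. For $|I|>1$, we distinguish two cases.

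First, suppose that (b) holds or that $q$ is simple. Then all parses of $F$ use the same rule $q\to q_1q_2$, and $(e,q_1)$ and $(e,q_2)$ are admissible. By induction, $F$ splits at $I$. Moreover, $F$ fits into itself. Thus (6) is solved by $\lambda_F=1$, with all other unknowns $0$.

Second, suppose that (a) holds and that $q$ is not simple. Let $e'\in\mathrm{End}(q)$ and $E=L_{e'}$. By Lemma 7 and (E2), the pair $(e',q)$ is admissible of type (b). The argument of the first case shows that $E$ splits at $I$.

For $u\in E$, the state $q$ occurs in both $T(b_F)$ and $T(u)$, so $b_F\bowtie_Iu$. The parse of $b_F[I\leftarrow u]$ inherits $e'$ from $T(u)$. Unless $e=\top$, it also inherits $e$ from $T(b_F)$, by (a). Hence $E$ fits into $F$ at $I$.

Finally, for $u\in U_F$ the parse of $b_F[I\leftarrow u]$ contains $q$. By (E1), this string lies in exactly one of the sets $L_{e'}$ with $e'\in\mathrm{End}(q)$. Assigning $1$ to these sets and $0$ to all others solves (6). □

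We now drop the assumption that $G=G_W$ and state the main result.

**Theorem 18.** *Let $G$ be a generic chart grammar over a commutative semifield, with rule set $R$ and scopes in $\mathcal I$. Given a nonempty set $W$ of strings of its support and access to coefficient queries, Algorithm 2 returns a chart grammar equivalent to $G_W$ with at most $(|R|+1)\,|\mathcal I|$ states. It is deterministic and runs in time polynomial in $|W|$ and $|\mathcal I|$.*

*Proof.* As explained at the beginning of Section 3, the run coincides with the run for the target $G_W$. For this target, $\psi(b_L)\cdot g_{L,[m]}$ is the target series. Correctness thus follows from Lemmas 16 and 17. By Lemma 6, there are at most $|R|+1$ distinct observable sets.

Concerning the running time, note that $m\le|\mathcal I|$. The graphs $\Gamma_w$, their maximal cliques, and $U$ are computed in polynomial time. Factors are recognized by Lemma 12, and fitting is tested by Lemma 6. Each system (6) has polynomial size and coefficients in $\{0,1\}$. If it is solvable, then a solution of polynomial bit length is found in polynomial time, and it is mapped into $\mathbb S$ with polynomially many operations by repeated doubling. □

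**Corollary 19.** *Generic chart grammars can be learned from a MAT for strings with at most $|R|+1$ equivalence queries, in time polynomial in $|R|$ and $|\mathcal I|$. Every hypothesis agrees with $\psi$ on its own support. For context-free charts, the time is polynomial in $|R|$ and $m$.*

*Proof.* Start with $W=\emptyset$ and the grammar without rules. After each counterexample, add it to $W$ and call Algorithm 2. By Theorem 18, the hypothesis equals $\psi$ on $L_W$ and is $0$ elsewhere. Every counterexample therefore lies in $L\setminus L_W$, and its parse contains a rule not used by $W$. This can happen at most $|R|$ times. □

## 6 Perturbed Weights and an Approximate Teacher

One might suspect that generic weights help only because an exact real number can encode a whole parse. We now show that inverse polynomial relative precision is enough. We also dispense with equivalence queries, whose simulation is a practical concern raised in [9].

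Let $\mathbb S=\mathbb R_{\ge0}$. Let $G$ be any unambiguous chart grammar with at most $n$ rules, nonempty support, and arbitrary positive weights. Its *$\sigma$-perturbation* multiplies the weight of each rule $r$ by $\exp(\theta_r)$, where the $\theta_r$ are independent and uniform in $[0,\sigma]$. Let $p$ be the resulting series, normalized to a probability distribution on strings.

An *$\eta$-approximate teacher* answers a query $x$ with an arbitrary number between $p(x)/(1+\eta)$ and $(1+\eta)\,p(x)$.

**Theorem 20.** *There are a learner and a polynomial $\pi$ such that the following holds for all $G$ as above and all $\sigma,\varepsilon,\delta\in(0,1)$. Suppose that the learner is given $n,\sigma,\varepsilon,\delta$, independent samples from $p$, and an $\eta$-approximate teacher with*
$$1/\eta=\pi(n,|\mathcal I|,1/\sigma,1/\varepsilon,1/\delta).$$
*Then, with probability at least $1-\delta$ over the perturbation and the samples, it returns in polynomial time a chart grammar whose support is contained in $L$ and whose normalized series has total variation distance at most $\varepsilon$ from $p$.*

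*Proof.* Draw $N=\lceil(2n/\varepsilon)\ln(2n/\delta)\rceil$ samples $w_1,\dots,w_N$, and run Algorithm 2 on the set $W$ of these strings. Accept a test $x\bowtie_Iy$ if the quotient of the two sides in Definition 2, computed from the teacher's answers, lies between $(1+\eta)^{-4}$ and $(1+\eta)^4$. Stop if the time bound of Theorem 18 is exceeded.

*The sample.* Fix the perturbation. A rule with $p(L_r)\ge\varepsilon/(2n)$ is missed by all samples with probability at most $\delta/(2n)$. Hence $p(L_W)\ge1-\varepsilon/2$ with probability at least $1-\delta/2$.

*The tests.* Define the *ideal run* by accepting a test if and only if both crossovers are in $L$ and (1) holds. Coefficients influence the algorithm only through the tests and the output weights. Thus the sequence of tests in the ideal run depends only on the samples and on the unweighted grammar. The perturbed grammar is almost surely generic, so the ideal run is its run with an exact teacher. In particular, it makes at most $t$ tests, where $t$ is polynomial in $N$ and $|\mathcal I|$.

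The approximate test gives the ideal answer whenever (1) holds or a crossover is outside $L$. In the remaining case, the logarithm of the true quotient has the form
$$\Delta=d+\sum_{r\in R}k_r\theta_r,$$
where $d$ and the nonzero integer vector $(k_r)$ are determined by $G$ and the samples. The answer can be wrong only if $|\Delta|\le8\eta$.

To bound the probability of this event, we must take into account that the samples depend on the perturbation. Divide $[0,\sigma]$ into $\lceil\sigma N\rceil$ intervals of equal length $h$. Then $h\le1/N$ and $1/h\le N+1/\sigma$. Condition on the samples, choose $r$ with $k_r\ne0$, and condition further on all other perturbations and on the interval containing $\theta_r$. On this interval, the conditional density of $\theta_r$ is proportional to $\prod_jp(w_j)$, and
$$\Bigl|\frac{\partial}{\partial\theta_r}\ln\prod_{j=1}^Np(w_j)\Bigr|=\Bigl|\sum_{j=1}^N\bigl(\chi_{L_r}(w_j)-p(L_r)\bigr)\Bigr|\le N.$$
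The density therefore varies by a factor of less than $3$ on the interval, and so it is at most $3/h$. Since $|k_r|\ge1$, we obtain
$$\Pr\bigl[\,|\Delta|\le8\eta\;\big|\;w_1,\dots,w_N\bigr]\le48\,\eta\,(N+1/\sigma).$$
If $\eta\le\delta/(96\,t\,(N+1/\sigma))$, then with probability at least $1-\delta/2$ no test of the ideal run can be answered wrongly. The actual run then follows the ideal one, by induction on the number of tests.

*The weights.* Each output weight is a quotient of two coefficients, possibly multiplied by some $\lambda_E$. The start rules involve one further coefficient. A parse has $2m-1$ rules, so its weight differs from the ideal one by a factor of at most $\exp(4m\eta)$.

All weights are nonnegative. By Theorem 18, the normalized output is therefore pointwise within a factor $\exp(8m\eta)$ of $p$ conditioned on $L_W$. Its total variation distance from $p$ is at most $8m\eta+\varepsilon/2$, which is at most $\varepsilon$ if $\eta\le\varepsilon/(16m)$. Both requirements on $\eta$ are met by a suitable polynomial $\pi$. □

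The perturbation changes every probability by a factor of at most $\exp(2m\sigma)$. Thus a perturbation that alters the distribution only slightly already makes every unambiguous chart learnable in polynomial time.

We finally point out what is not covered. The learner cannot apply the perturbation itself, since doing so would require the parses. Moreover, weights that are repeated across positions can violate Definition 2 for all their values. For instance, consider the binarized form of
$$S\to aXY\mid bYX,\qquad X\to0\mid1,\qquad Y\to0\mid1.$$
If the weights do not depend on positions, then $a00\bowtie_{\{2,3\}}b11$, although (1) fails in the chart. Our argument therefore does not settle the case of one independent weight per rule of a recursive grammar. Nor does it show that the hypothesis can be made unambiguous, let alone minimal as it is when the trees are visible [9, 16].
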